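# The Online Subset Assignment Problem: A Polylogarithmic Competitive Ratio with Few Linking Constraints and Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online subset assignment problem, $n$ items of different sizes are kept in $d$ bins, each item on any subset of the bins. Requests arrive one at a time with arbitrary non-negative service costs, and an item can be moved at a cost that depends only on the item. The problem models a cache built from several memory banks when request statistics are unknown or change over time. We study a general fractional version in which every item has $q$ options, each with a fixed but arbitrary load vector in $[-1,1]^d$. Suppose that the move costs differ by a factor of at most $W$ and that the algorithm may miss the load constraints by an additive slack $\delta\in(0,1]$. We prove that there is an online algorithm with competitive ratio $\operatorname{poly}(d,\log(nqW/\delta))$. Earlier general bounds are polynomial in $n$ or in the inverse of the slack. For caches, the slack can be removed if every request costs between $1$ and $C$, at a further price polylogarithmic in $C$ and in the range of item sizes. Against an oblivious adversary, a randomized algorithm can keep all items whole by adding roughly $\sqrt k$ slots to a bin that holds $k$ items of the largest size. If move costs may also depend on the bin, the ratio is $\Omega(\sqrt n)$ already for two bins. The upper bounds use a minimax argument and come with no bound on running time.

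## 1 Introduction

We study an online form of the *subset assignment problem* of Ghandeharizadeh, Irani and Lam [17]. There are $n$ items and $d$ bins of limited capacity, and each item is stored on a subset of the bins, possibly the empty one. A request specifies a service cost for every pair of an item and a subset. After seeing a request, the algorithm may rearrange the items, paying for each item that it moves. It then pays the service cost of its new placement. Its total cost is compared with that of the best sequence of placements chosen in hindsight. As in [17], items may be divided among several subsets unless we say otherwise.

No relation among the service costs is assumed. An extra copy may help on one request and hurt on the next. We also make no use of the special form of the capacity constraints. An item may have any $q$ options, and each option may contribute any fixed vector of $[-1,1]^d$ to the total load. The problem therefore consists of $n$ uniform metrical task systems [11] tied together by $d$ linear constraints.

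With a single constraint, logarithmic competitive ratios are known for paging [16], weighted paging [5] and caching with arbitrary sizes and costs [1]. Bansal and Coester [6] obtain $O(\log n)$ for dividing one resource among the points of a weighted star under monotone convex costs. With one constraint, any other item can make room for the requested one. With $d$ constraints, making room requires a combination of moves whose effects on all the bins cancel. Such combinations are the augmentations of [17]. Their coefficients can be as large as $d^{\Omega(d)}$ for $0/1$ loads [2], and there is no bound at all for real loads.

Two general methods apply when there are several constraints. Convex function chasing [3, 20] gives a ratio linear in the dimension, which here is about $nq$. Bhattacharya, Buchbinder, Levin and Saranurak [9] chase covering and packing constraints while violating the latter by a factor $1+\gamma$. Their ratio is $1/\gamma$ times a logarithm. If a bin holds $k$ items and one extra item is tolerated, this bound is at least $k$. They show that the factor $1/\gamma$ is essentially necessary in high dimension when the constraints may change arbitrarily.

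We show that when the load has $d$ fixed coordinates, the dependence on both the number of items and the slack is polylogarithmic. Let the move costs differ by a factor of at most $W$, let the additive slack be $\delta$, and let
$$\Lambda=\ln\frac{2nqdW}{\epsilon\delta}.$$
Against every offline sequence of placements, our algorithm pays at most $1+\epsilon$ times the offline service cost plus $O(d^6\Lambda^{12}/\epsilon^2)$ times the offline movement cost. The bound does not depend on the number of requests, the size of the service costs, or any condition number of the load vectors. For subset assignment $q=2^d$, so the bound is polynomial in the number of bins. Guarantees that treat service and movement separately in this way were given for paging by Blum, Burch and Kalai [10] and for matroids by Buchbinder, Chen, Naor and Shamir [13].

The general form of the bound is necessary. Paging forces $\Omega(\log n)$ when $\delta\le 1/2$, and a single item with $2^d$ options forces $\Omega(d)$ [11]. The assumption on move costs is also needed: if one of two bins is much cheaper to write than the other, the ratio can be $\Omega(\sqrt n)$. Costs that depend on the location are known to cause related difficulties for weighted $k$-server [18]. We have not optimized our exponents, and the results above for one constraint are much sharper in their own settings. We leave open whether the dependence on $W$ and $\delta$ can be removed, and whether the algorithm can be made efficient.

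Our proof passes by the minimax theorem to a random request sequence and follows the conditional expectation of an offline solution. This approach has been developed by Kesselheim, Molinaro, Patton and Singla [19]. We also use the outlier removal argument of Dunagan and Vempala [14], rebuilding at geometric scales in the style of Bentley and Saxe [8], and randomly shifted hierarchical partitions [4, 7]. The new step is to compress the errors of all $n$ items into a slowly moving vector of dimension $O(d\Lambda)$, from which the linking constraints can be repaired cheaply.

### 1.1 Motivation

In [17] the bins are memory banks of a key-value cache, built from technologies with different read speeds, write speeds and failure rates. The service cost of a request is the time needed for a read, a write or a recovery. The algorithm of [17] computes the best static placement from known request frequencies. Since frequencies drift, its authors suggest recomputing the placement from time to time and reorganizing the cache. This leaves the questions of when to reorganize and what the reorganizations will cost.

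Our result shows that one policy, with no knowledge of the frequencies, can compete with every such schedule. Compared with the best static placement, it loses a factor $1+\epsilon$ and an additive term that does not grow with the number of requests. Compared with a schedule that reorganizes at times chosen in hindsight, it pays the polylogarithmic factor only on the reorganizations.

The general model covers other situations as well. Capacities may vary over time, as when a bank is unavailable, and there may be a convex charge for the space used. The items may also be jobs on $d$ unrelated machines, with infinite service costs expressing arrivals and departures.

## 2 Problem Definition

Each of the $n$ items has $q\ge2$ *options*. Item $p$ has a weight $w_p\in[1,W]$, and its option $S$ has a load $a(p,S)\in[-1,1]^d$. A *placement* is a vector $x\ge0$ with $\sum_S x(p,S)=1$ for every $p$. We write
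$$Ax=\sum_{p,S}x(p,S)\,a(p,S),\qquad \|h\|=\sum_p w_p\sum_S|h(p,S)|.$$
Changing $x$ to $x'$ costs $\|x'-x\|$. For a sequence of placements, $\operatorname{mov}(x)=\sum_t\|x_t-x_{t-1}\|$. The initial placement $x_0$ is given and is integral.

The request at time $t$ is a pair $(c_t,g_t)$. Here $c_t(p,S)\in[0,\infty]$, and $g_t:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous. We take $0\cdot\infty=0$. Constraints on the load are expressed by letting $g_t$ be $0$ on the allowed loads and $\infty$ elsewhere. A *comparator* is a sequence of placements $u$ with $u_0=x_0$ for which
$$\operatorname{service}(u)=\sum_t\big(c_t\cdot u_t+g_t(Au_t)\big)$$
is finite.

An *online algorithm* is a function that maps the first $t$ requests to a placement $x_t$. We place no limit on its computation. An algorithm with *slack* $\delta$ is charged
$$\operatorname{cost}(x)=\operatorname{mov}(x)+\sum_t\big(c_t\cdot x_t+g_t^\delta(Ax_t)\big),\qquad g^\delta(y)=\min_{\|y'-y\|_\infty\le\delta}g(y').$$

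**Definition 1.** An algorithm is *$(\epsilon,K)$-competitive* if, for every finite request sequence and every comparator $u$,
$$\operatorname{cost}(x)\le(1+\epsilon)\operatorname{service}(u)+K\operatorname{mov}(u).\tag{1}$$
For a randomized algorithm, the requests are fixed in advance and the left side is an expectation.

**Theorem 2.** For every instance and all $\epsilon,\delta\in(0,1]$, there is a deterministic online algorithm with slack $\delta$ that is $(\epsilon,K)$-competitive for $K=O(d^6\Lambda^{12}/\epsilon^2)$.

In subset assignment the options are the subsets of the bins. We assume that sizes lie in $[1,Z]$, that capacities are at least $1$, and that all items start on the empty set. The load $a(p,S)$ is $\operatorname{size}(p)/Z$ times the indicator vector of $S$. Comparators may be fractional but must respect the capacities.

**Corollary 3.** Online subset assignment has $(\epsilon,K)$-competitive algorithms of the following kinds.

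- (a) A fractional algorithm that overfills each bin by at most $\delta Z$, with $K=\operatorname{poly}(d,\log(nW/\delta),1/\epsilon)$.
- (b) A fractional algorithm that never overfills a bin, with $K=\operatorname{poly}(d,\log(nWCZ),1/\epsilon)$, provided that $1\le c_t\cdot x\le C$ for every request and every placement $x$.
- (c) A randomized integral algorithm with $K=\operatorname{poly}(d,\log(nW),1/\epsilon)$. With probability one, it overfills each bin $b$ by at most $O\big(\sqrt{\operatorname{capacity}(b)Z\Lambda'}+Z\Lambda'\big)$ at all times, where $\Lambda'=\ln(4ndW/\epsilon)$.

The theorem also gives a bound for chasing convex functions that are separable apart from a term depending on $d$ fixed linear forms.

**Corollary 4.** Let $A\in[-1,1]^{d\times n}$ and let $U$ be a positive integer. Consider chasing functions $\sum_p f_{t,p}(x_p)+g_t(Ax)$ on $[0,U]^n$ from an integer starting point, in the norm $\sum_p w_p|h_p|$. Suppose each $f_{t,p}$ is finite, non-negative, convex and linear between consecutive integers. Then there is an $(\epsilon,K)$-competitive algorithm with slack $\delta$ and $K=\operatorname{poly}(d,\log(nUW/\delta),1/\epsilon)$.

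Suppose that the cost of moving an item also depends on the two options involved, but varies by a factor of at most $\Gamma$ for each item. A fractional move then costs as much as the cheapest transport of mass between the options. Rounding each item's costs up to their maximum shows that the results above hold with an extra factor $\Gamma$ in $K$. For example, $\Gamma=d$ if each copy of $p$ costs the same to add or delete. Some such factor is needed.

**Theorem 5.** Let $n\ge8$ be a power of two. There is an instance with $n$ items of unit size and two bins, where adding or deleting a copy costs $1$ in the first bin and $n^{-3/2}$ in the second, with the following property. Every online algorithm that overfills bins by at most $1$ has competitive ratio at least $\sqrt n/12$ against fractional comparators. This holds even for fractional or randomized algorithms.

The corollaries and Theorem 5 are proved in the Appendix.

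## 3 Preliminaries

Suppose that the requests and the comparator are drawn from a known distribution. The conditional expectation of the comparator, given the requests so far, is a placement. By convexity its expected service cost is at most that of the comparator. However, it changes whenever information arrives, and its movement can be arbitrarily large.

We first update each coordinate of this expectation only when it has changed by a small factor. The resulting *rough placement* moves little, but its load is wrong. To repair the load, we divide the possible moves into $O(\Lambda)$ layers. Within a layer, no move is an outlier, so a correction can be spread over the whole layer at small cost. We summarize the difference between the comparator and the rough placement by $d$ numbers per layer. This summary has low dimension, so we can afford to follow its entire conditional distribution. The mean of the distribution that we follow tells each layer what correction to make.

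### 3.1 Hidden Sequences

Fix a finite probability space with a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of finite length. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. A *hidden sequence* is any sequence of random variables whose term at time $0$ is deterministic. A sequence is *adapted* if its term at time $t$ is $\mathcal F_t$-measurable.

We use $|\cdot|$ for the Euclidean norm and the corresponding operator norm. For sequences in Euclidean space, $\operatorname{mov}$ is measured in this norm. The symbol $\Delta$ denotes the change from time $t-1$ to time $t$.

The following lemma is proved in Section 4. Appendix A derives Theorem 2 from it.

**Lemma 6.** For every hidden sequence of placements $u$, there is an adapted sequence of placements $x$ with these properties.

- (a) $x_t\le(1+\epsilon)\,\mathbb E_tu_t$ in every coordinate.
- (b) $\|Ax_t-\mathbb E_t[\rho_tAu_t]\|_\infty\le\delta$ for some random variable $\rho_t\in[0,1+\epsilon]$ with $\mathbb E_t\rho_t=1$.
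- (c) $\mathbb E\operatorname{mov}(x)\le O(d^6\Lambda^{12}/\epsilon^2)\,\mathbb E\operatorname{mov}(u)$.

We begin with a single number.

**Lemma 7.** Let $z$ be a hidden sequence in $[\alpha,1]$, where $\alpha>0$, and let $\eta\in(0,1]$. There is an adapted sequence $\hat z$ with $\hat z_0=z_0$ such that
$$e^{-\eta}\le\frac{\hat z_t}{\mathbb E_tz_t}\le e^{\eta},\qquad \mathbb E\operatorname{mov}(\hat z)\le\frac{4\ln(1/\alpha)}{\eta}\,\mathbb E\operatorname{mov}(z).$$

*Proof.* Keep $\hat z_t=\hat z_{t-1}$ if this satisfies the first condition, and otherwise set $\hat z_t=\mathbb E_tz_t$.

Let $\Phi(a,b)=a\ln(a/b)-a+b$. Taylor's theorem gives $\Phi(a,b)\ge(a-b)^2/(2\max(a,b))$. Hence $\Phi(a,b)\ge\eta|a-b|/4$ whenever $|\ln(a/b)|>\eta$. For any $\mathcal F_t$-measurable $b>0$, expanding the definition gives
$$\mathbb E_t\big[\Phi(z_t,b)-\Phi(z_t,\mathbb E_tz_t)\big]=\Phi(\mathbb E_tz_t,b).$$
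So, whether or not $\hat z$ is updated,
$$\tfrac\eta4|\Delta\hat z|\le\mathbb E_t\big[\Phi(z_t,\hat z_{t-1})-\Phi(z_t,\hat z_t)\big].$$
On $[\alpha,1]^2$ we have $|\partial\Phi/\partial a|\le\ln(1/\alpha)$, and therefore
$$\Phi(z_t,\hat z_{t-1})\le\Phi(z_{t-1},\hat z_{t-1})+\ln(1/\alpha)\,|\Delta z|.$$
Take expectations and sum over $t$. The potential telescopes, starts at $0$, and is never negative. ∎

The next lemma follows a vector. Its output is close to a reweighted conditional mean, so it nearly satisfies every convex constraint that the hidden vector is known to satisfy. The proof, in Appendix B, applies Lemma 7 to the cells of a randomly shifted grid.

**Lemma 8.** Let $\zeta$ be a hidden sequence in $[-B,B]^D$. Let $\eta\in(0,1]$, $\sigma\in(0,B]$ and $H=\lceil\log_2(12B/\sigma)\rceil$. There are an adapted sequence $\hat\zeta$ and random variables $\rho_t$ such that
$$|\rho_t-1|\le\eta,\qquad\mathbb E_t\rho_t=1,\qquad\|\hat\zeta_t-\mathbb E_t[\rho_t\zeta_t]\|_\infty\le\sigma,$$
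and $\mathbb E\operatorname{mov}(\hat\zeta)\le O(D^2H^3/\eta)\,\mathbb E\operatorname{mov}(\zeta)$.

We will also use the following consequence of the triangle inequality. For non-zero vectors $y$ and $y'$,
$$\Big\|\frac y{\|y\|_1}-\frac{y'}{\|y'\|_1}\Big\|_1\le\frac{2\|y-y'\|_1}{\|y\|_1}.\tag{2}$$

### 3.2 Moves and Layers

As in [17], a *move* is a triple $e=(p,S,T)$, standing for a transfer of mass from $x(p,S)$ to $x(p,T)$. We allow $S=T$. Applying $e$ with *flow* $f$ transfers the amount $f/w_p$, which may be negative. This costs at most $2|f|$ and changes the load by $fv_e$, where
$$v_e=\frac{a(p,T)-a(p,S)}{w_p},\qquad|v_e|^2\le4d.$$

Fix the parameters
$$\theta=\frac{\epsilon\delta}{16nq},\quad R=\sum_pw_p,\quad R_\ell=2^{-\ell}R,\quad\lambda=\frac{\theta^2}{2R},\quad\beta=4d\ln\Big(1+\frac{4R}\lambda\Big).$$
Let $L$ be the least integer with $R_L<\theta^2/2$. Then $L=O(\Lambda)$ and $1\le\beta=O(d\Lambda)$. For $\ell<L$ we have $\lambda\le\theta^2/2\le R_\ell$.

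Suppose that at each time $t$ every move has a *mass* $s_t(e)\ge\theta^2/2$, and that the masses sum to $R$. We omit $t$ when referring to current values. For a set $X$ of moves, let
$$Q(X)=\lambda I+\sum_{e\in X}s(e)\,v_ev_e^{\mathsf T}.$$
We maintain nested sets $\mathcal M_0\supseteq\dots\supseteq\mathcal M_L$, where $\mathcal M_0$ contains all moves. For $\ell<L$, *layer* $\ell$ is $\mathcal L_\ell=\mathcal M_\ell\setminus\mathcal M_{\ell+1}$. Each layer has a positive definite matrix $P_\ell$ and a counter.

> **Algorithm 1: Build($\ell$)**
>
> 1. Set $X=\mathcal M_\ell$.
> 2. While some $e\in X$ has $v_e^{\mathsf T}Q(X)^{-1}v_e>\beta/R_\ell$, remove the first such $e$ from $X$.
> 3. Set $\mathcal M_{\ell+1}=\mathcal M_\ell\setminus X$ and $P_\ell=\big(\beta Q(X)/R_\ell\big)^{1/2}$.
> 4. Reset the counter of layer $\ell$ to $0$.

At time $0$ we build layers $0,\dots,L-1$ in order. At each later time $t$ we add $\|\Delta s\|_1$ to every counter. If the counter of some layer $\ell$ exceeds $R_\ell/(4\beta)$, let $\ell_t$ be the least such $\ell$. We rebuild layers $\ell_t,\dots,L-1$ in order and put $\kappa_t=R_{\ell_t}$. Otherwise we put $\kappa_t=0$. A rebuild leaves the set $\mathcal M_{\ell_t}$ unchanged and affects no move outside it.

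For $e\in\mathcal L_\ell$ define $\bar v_e=P_\ell^{-1}v_e$, and let
$$G_\ell=\lambda P_\ell^{-2}+\sum_{e\in\mathcal L_\ell}s(e)\,\bar v_e\bar v_e^{\mathsf T}.$$

**Lemma 9.** After the update at each time:

- (a) $s(\mathcal M_\ell)\le R_\ell$ for all $\ell$, and $\mathcal M_L$ is empty.
- (b) $|\bar v_e|\le1$ for every move, and $|G_\ell^{-1}|\le2\beta/R_\ell$.
- (c) $|P_\ell|^2\le5d\beta$ and $|P_\ell^{-1}|^2\le R_\ell/\lambda$.

Moreover, $\sum_t\kappa_t\le4\beta L\sum_t\|\Delta s\|_1$.

*Proof.* Removing $e$ in step 2 multiplies $\det Q(X)$ by
$$1-s(e)\,v_e^{\mathsf T}Q(X)^{-1}v_e\le\exp(-s(e)\beta/R_\ell).$$
The determinant is always at least $\lambda^d$. It is at most $(\lambda+4R)^d$, because the trace is at most $d(\lambda+4R)$. So the total mass removed is at most $(R_\ell/\beta)\,d\ln(1+4R/\lambda)=R_\ell/4$.

After each update, the counter of layer $\ell$ is at most $R_\ell/(4\beta)$. Hence $s(\mathcal M_{\ell+1})\le R_\ell/4+R_\ell/(4\beta)\le R_{\ell+1}$. Since every mass exceeds $R_L$, the set $\mathcal M_L$ is empty. This proves (a).

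The stopping condition gives $|\bar v_e|\le1$. When layer $\ell$ is built, $G_\ell=(R_\ell/\beta)I$. Its later change in operator norm is at most the value of the counter, which proves (b). By (a), when the layer is built we also have $\lambda I\preceq Q(X)\preceq(\lambda+4dR_\ell)I\preceq5dR_\ell I$, which proves (c).

Finally, each time that $\ell_t=\ell$, a counter value greater than $\kappa_t/(4\beta)$ is reset. Each of the $L$ counters receives $\sum_t\|\Delta s\|_1$ in total. ∎

## 4 The Algorithm

We now construct the sequence of Lemma 6. Set
$$\eta=\frac{\epsilon}{224\beta},\qquad\sigma=\frac{\eta\theta^2}{3dL\beta}.$$
Let $u'_t(p,S)=(1-q\theta)\,u_t(p,S)+\theta$. This is a hidden sequence of placements with all coordinates at least $\theta$, and $\|\Delta u'\|\le\|\Delta u\|$.

Apply Lemma 7 with parameter $\eta$ to every coordinate of $u'$, and rescale the results so that they sum to $1$ for each item. This defines the rough placement $r_t$. It is adapted, $r_0=u'_0$, and
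$$e^{-2\eta}\,\mathbb E_tu'_t\le r_t\le e^{2\eta}\,\mathbb E_tu'_t.\tag{3}$$

For a move $e=(p,S,T)$, define its mass and its *hidden flow* by
$$s_t(e)=w_p\,r_t(p,S)\,r_t(p,T),\qquad\xi_t(e)=w_p\,r_t(p,S)\,\big(u'_t(p,T)-r_t(p,T)\big).$$
The masses sum to $R$, and by (3) each is at least $\theta^2/2$. We maintain layers for them as in Section 3.2. The masses and the layers are adapted.

Since $\sum_Sr_t(p,S)=1$ and $\sum_T(u'_t-r_t)(p,T)=0$, we have $\sum_e\xi_t(e)v_e=A(u'_t-r_t)$. By (3),
$$|\mathbb E_t\xi_t(e)|\le3\eta\,s_t(e),\qquad\mathbb E_t|\xi_t(e)|\le3s_t(e).\tag{4}$$

The *summary* is the vector $\zeta_t=(\zeta_t^0,\dots,\zeta_t^{L-1})\in\mathbb R^{dL}$, where $\zeta_t^\ell=\sum_{e\in\mathcal L_\ell}\xi_t(e)\,\bar v_e$. It satisfies
$$\sum_\ell P_\ell\,\zeta_t^\ell=A(u'_t-r_t).\tag{5}$$
We have $\zeta_0=0$ and $|\zeta_t|\le\|\xi_t\|_1\le2R$. So Lemma 8 applies with $B=2R$, $D=dL$ and the values of $\eta$ and $\sigma$ above, for which $H=O(\Lambda)$. Let $\hat\zeta_t$ and $\rho_t$ be its output.

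> **Algorithm 2: Follow (at time $t$)**
>
> 1. Update the rough placement $r_t$, the masses and the layers.
> 2. Update $\hat\zeta_t$, and set $y^\ell=G_\ell^{-1}\hat\zeta_t^\ell$ for each layer.
> 3. For each $\ell$ and each $e\in\mathcal L_\ell$, set $f_t(e)=s_t(e)\,\langle\bar v_e,y^\ell\rangle$.
> 4. Obtain $x'_t$ from $r_t$ by applying every move $e$ with flow $f_t(e)$.
> 5. Replace each coordinate of $x'_t$ by $\max(x'_t(p,S)-2\theta,\,0)$, and rescale each item to total $1$. Output the result as $x_t$.

Every quantity computed in these steps is adapted. The next three lemmas establish the three parts of Lemma 6.

### 4.1 Staying close to the conditional expectation

**Lemma 10.** For every layer, $|y^\ell|\le\epsilon/16$. The vector $x_t$ is a placement, and $x_t\le(1+\epsilon)\,\mathbb E_tu_t$.

*Proof.* By (4) and Lemma 9, $|\mathbb E_t\zeta_t^\ell|\le3\eta R_\ell$ and $\mathbb E_t|\zeta_t^\ell|\le3R_\ell$. Also $\sqrt d\,\sigma\le\eta R_\ell$. Lemma 8 therefore gives
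$$|\hat\zeta_t^\ell|\le|\mathbb E_t\zeta_t^\ell|+\eta\,\mathbb E_t|\zeta_t^\ell|+\sqrt d\,\sigma\le7\eta R_\ell.$$
By Lemma 9(b), $|y^\ell|\le14\eta\beta=\epsilon/16$. Hence $|f_t(e)|\le(\epsilon/16)\,s_t(e)$.

The moves into $(p,T)$ have total mass $w_pr_t(p,T)$, and so do the moves out of it. Thus $x'_t$ differs from $r_t$ by at most $(\epsilon/8)\,r_t$ in each coordinate. It follows that $x'_t$ is a placement and, by (3),
$$x'_t\le e^{\epsilon/4}(\mathbb E_tu_t+\theta)\le e^{\epsilon/4}\,\mathbb E_tu_t+2\theta.$$
The subtraction in step 5 removes the last term. It leaves each item with total at least $1-2q\theta\ge1-\epsilon/8\ge e^{-\epsilon/4}$. So $x_t\le e^{\epsilon/2}\,\mathbb E_tu_t\le(1+\epsilon)\,\mathbb E_tu_t$. ∎

### 4.2 The load after the correction

**Lemma 11.** $\|Ax_t-\mathbb E_t[\rho_tAu_t]\|_\infty\le\delta$.

*Proof.* The flows in layer $\ell$ change the load by
$$\sum_{e\in\mathcal L_\ell}f_t(e)v_e=P_\ell\,(G_\ell-\lambda P_\ell^{-2})\,y^\ell=P_\ell\hat\zeta_t^\ell-\lambda P_\ell^{-1}y^\ell.$$
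Multiply (5) by $\rho_t$ and apply $\mathbb E_t$. Since $P_\ell$ and $r_t$ are $\mathcal F_t$-measurable and $\mathbb E_t\rho_t=1$,
$$\sum_\ell P_\ell\,\mathbb E_t[\rho_t\zeta_t^\ell]=\mathbb E_t[\rho_tAu'_t]-Ar_t.$$
Lemmas 8, 9(c) and 10 now give
$$\big|Ax'_t-\mathbb E_t[\rho_tAu'_t]\big|\le L\sqrt{5d\beta}\,\sqrt d\,\sigma+\frac1{16}\sum_\ell\sqrt{\lambda R_\ell}\le2\theta.$$
For each item, $u'_t$ and $u_t$ differ by at most $2q\theta$ in $\ell_1$ norm, and $x_t$ and $x'_t$ differ by at most $4q\theta$. The total error is therefore at most $2\theta+6nq\theta\le\delta$. ∎

Since $|\rho_t-1|\le\eta\le\epsilon$, this proves part (b) of Lemma 6.

### 4.3 Analysis of the movement cost

**Lemma 12.** $\mathbb E\operatorname{mov}(x)\le O(d^6\Lambda^{12}/\epsilon^2)\,M$, where $M=\mathbb E\operatorname{mov}(u)$.

*Proof.* We bound in turn the movement of the rough placement, of the summary and of the correction.

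By Lemma 7 and (2), $\mathbb E\operatorname{mov}(r)\le O(\Lambda/\eta)M$. Changing one factor at a time in the definitions of $s$ and $\xi$ gives
$$\|\Delta s\|_1\le2\|\Delta r\|,\qquad\|\Delta\xi\|_1\le3\|\Delta r\|+\|\Delta u\|.$$
By Lemma 9, $\mathbb E\sum_t\kappa_t\le O(\beta L\Lambda/\eta)M$.

Write $\zeta_t=V_t\xi_t$, where column $e$ of $V_t$ contains $\bar v_e$ in the block of its layer and zeros elsewhere. The columns have norm at most $1$. They change only in a rebuild, and then only for $e\in\mathcal M_{\ell_t}$. Since $\Delta\zeta=V_{t-1}\Delta\xi+(V_t-V_{t-1})\xi_t$,
$$|\Delta\zeta|\le\|\Delta\xi\|_1+2\sum_{e\in\mathcal M_{\ell_t}}|\xi_t(e)|,$$
where the sum is absent if there is no rebuild. The rebuild is determined by $\mathcal F_t$. So by (4) and Lemma 9(a), the last term has conditional expectation at most $6\kappa_t$. Hence $\mathbb E\operatorname{mov}(\zeta)\le O(\beta L\Lambda/\eta)M$, and Lemma 8 gives
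$$\mathbb E\operatorname{mov}(\hat\zeta)\le O\big(d^2\beta L^3\Lambda^4/\eta^2\big)M.\tag{6}$$

Next consider a layer $\ell$ that is not rebuilt at time $t$, and let $\mu_\ell=\sum_{e\in\mathcal L_\ell}|\Delta s(e)|$. Then $|\Delta G_\ell|\le\mu_\ell$. With $G_\ell$ evaluated at time $t$,
$$\Delta y^\ell=G_\ell^{-1}\big(\Delta\hat\zeta^\ell-(\Delta G_\ell)\,y^\ell_{t-1}\big).$$
Using $|y^\ell|\le1$ and Lemma 9, we obtain
$$\sum_{e\in\mathcal L_\ell}|\Delta f(e)|\le\mu_\ell+R_\ell|\Delta y^\ell|\le2\beta\,|\Delta\hat\zeta^\ell|+3\beta\mu_\ell.$$
The rebuilt layers make up $\mathcal M_{\ell_t}$. On this set the total absolute flow is at most $\kappa_t$, both at time $t-1$ and at time $t$. Summing over the layers and using the Cauchy–Schwarz inequality,
$$\|\Delta f\|_1\le2\beta\sqrt L\,|\Delta\hat\zeta|+3\beta\|\Delta s\|_1+2\kappa_t.$$

Finally, (2) applied to step 5 gives $\|\Delta x\|\le3\|\Delta x'\|\le3\|\Delta r\|+6\|\Delta f\|_1$. The contribution of (6) dominates the others, so
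$$\mathbb E\operatorname{mov}(x)\le O\big(d^2\beta^2L^{7/2}\Lambda^4/\eta^2\big)M.$$
Substituting $\eta=\epsilon/(224\beta)$, $\beta=O(d\Lambda)$ and $L=O(\Lambda)$ completes the proof. ∎

## A Proof of Theorem 2

Let $K$ be the factor in Lemma 6(c). An online algorithm chooses one placement for each non-empty finite request sequence. So the set of algorithms is a product of compact convex sets, and it is compact by Tychonoff's theorem. The cost on a fixed request sequence is a non-negative, convex, lower semicontinuous function of the algorithm. Each instance of (1) therefore defines a closed set, and it suffices to satisfy any finite number of them at once.

Take $m$ pairs, each consisting of a request sequence and a comparator. Let $J\in\mathbb R^m$ be the vector of right sides of (1). Let $Y\subseteq\mathbb R^m_{\ge0}$ be the set of vectors $y$ such that some algorithm has cost at most $y_i$ on the $i$-th request sequence, for all $i$. The set $Y$ is convex and closed, and it is preserved by increasing coordinates. We must show that $J\in Y$.

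Let $\pi$ be a strictly positive probability vector, and choose a pair according to $\pi$. Pad the sequences to a common length with zero requests, during which the comparator stays put. Let $\mathcal F_t$ be generated by the first $t$ requests, and apply Lemma 6 to the random comparator $u$.

Since $u_0$ is integral, part (a) forces the resulting sequence $x$ to start at $u_0$. Since $x$ is adapted, it defines an online algorithm on these request sequences, which we extend arbitrarily to all others. The request $(c_t,g_t)$ is $\mathcal F_t$-measurable. So part (a) gives $c_t\cdot x_t\le(1+\epsilon)\,\mathbb E_t[c_t\cdot u_t]$. Part (b) and Jensen's inequality give
$$g_t^\delta(Ax_t)\le g_t\big(\mathbb E_t[\rho_tAu_t]\big)\le\mathbb E_t[\rho_t\,g_t(Au_t)]\le(1+\epsilon)\,\mathbb E_t\,g_t(Au_t).$$
Together with part (c), this shows that some $y\in Y$ has $\pi\cdot y\le\pi\cdot J$. In particular, $Y$ is non-empty.

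Suppose that $J\notin Y$. Then some vector $\pi$ satisfies $\pi\cdot J<\inf_{y\in Y}\pi\cdot y$. This vector is non-negative, because $Y$ is preserved by increasing coordinates. Since $Y\subseteq\mathbb R^m_{\ge0}$, the strict inequality survives the addition of a small positive constant to every coordinate of $\pi$. After rescaling $\pi$, this contradicts the previous paragraph. ∎

## B Proof of Lemma 8

Choose $o$ uniformly from $(-3B,-B]^D$, and fix it for the moment. The cube $o+[0,4B)^D$ contains $[-B,B]^D$. Divide it dyadically to depth $H$. A cell at level $j$ has side $h_j=4B\cdot2^{-j}$, and the cells at level $H$ are the leaves. For a cell $v$ at level $j$, define
$$z_t(v)=(1-2^{-H})\,\mathbf 1[\zeta_t\in v]+2^{-H}2^{-Dj},\qquad m_t(v)=\mathbb E_tz_t(v).$$
The root has $m_t=1$, and the value of $m_t$ on any other non-leaf cell, as on the root, is the sum of its values on the children. Also $z_t(v)\ge2^{-(D+1)H}$.

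Apply Lemma 7 with parameter $\eta/(8H)$ to every cell, obtaining $\hat z_t(v)$. Descend from the root, choosing each child with probability proportional to $\hat z_t$. Let $\nu_t(v)$ be the probability of reaching $v$. Each step probability is within a factor $e^{\eta/(4H)}$ of the one given by $m_t$, so
$$e^{-\eta/4}\le\nu_t(v)/m_t(v)\le e^{\eta/4}.\tag{7}$$
Let $\hat\zeta_t$ be the mean, under $\nu_t$, of the center of the leaf reached.

We first check the accuracy. Let $\rho'_t=\nu_t(v)/m_t(v)$, where $v$ is the leaf containing $\zeta_t$, and let $\rho_t=\rho'_t/\mathbb E_t\rho'_t$. Then $\mathbb E_t\rho_t=1$, and (7) gives $|\rho_t-1|\le\eta$. For every leaf $v$,
$$\nu_t(v)=(1-2^{-H})\,\mathbb E_t\big[\rho'_t\,\mathbf 1[\zeta_t\in v]\big]+2^{-H}2^{-DH}\,\frac{\nu_t(v)}{m_t(v)}.$$
The second terms sum to at most $2\cdot2^{-H}$. The first terms, after normalization, are $\mathbb E_t[\rho_t\mathbf 1[\zeta_t\in v]]$. Therefore
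$$\|\hat\zeta_t-\mathbb E_t[\rho_t\zeta_t]\|_\infty\le h_H+2\cdot2^{-H}\cdot4B\le\sigma.$$

To bound the movement, replace the step probabilities of time $t-1$ by those of time $t$ one level at a time, starting at the root. Consider a cell $v'$ at level $j-1$, and let $v$ range over its children. When the step probabilities of $v'$ are replaced, this cell is reached with probability $\nu_t(v')\le2\sum_v\hat z_t(v)$. By (2), the total variation distance between its old and new step probabilities is at most $\sum_v|\Delta\hat z(v)|\big/\sum_v\hat z_t(v)$. Its diameter is $2\sqrt D\,h_j$. Hence
$$|\Delta\hat\zeta|\le4\sqrt D\sum_{j=1}^Hh_j\sum_{v\text{ at level }j}|\Delta\hat z(v)|.$$

Lemma 7 bounds $\mathbb E\operatorname{mov}(\hat z(v))$ by $O(DH^2/\eta)\,\mathbb E\operatorname{mov}(z(v))$. The sum of $|\Delta z(v)|$ over level $j$ is at most $2$, and it is $0$ unless $\zeta_{t-1}$ and $\zeta_t$ lie in different cells of that level. For $j\ge1$ the grid at level $j$ is uniformly shifted. So, over the choice of $o$, the two points lie in different cells with probability at most $\sqrt D\,|\Delta\zeta|/h_j$. Summing over the $H$ levels, the average over $o$ of $\mathbb E\operatorname{mov}(\hat\zeta)$ is at most $O(D^2H^3/\eta)\,\mathbb E\operatorname{mov}(\zeta)$.

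Finally, replace $\hat\zeta_t$ and $\rho_t$ by their averages over $o$. By convexity, all the required properties are preserved. ∎

## C Proof of Corollary 3

Part (a) is Theorem 2 with $q=2^d$.

For (b), use (a) with $\delta=\epsilon/(CZ)$. The overflow is at most $\epsilon/C$, so each bin holds at most $1+\epsilon/C$ times its capacity. Replace $x_t$ by $(1-\epsilon/C)\,x_t+(\epsilon/C)\,x_0$. This respects the capacities and does not increase the movement. It adds at most $\epsilon$ to the cost of each request, on which the comparator pays at least $1$. Halving $\epsilon$ gives the claim.

For (c) we use a simple form of independent rounding. See [9, 15] for other ways of rounding a changing fractional solution. Use (a) with $\delta=1$ and with all weights doubled, so that its guarantee bounds the service cost of $x$ plus $2\operatorname{mov}(x)$.

In one *run* of the rounding, the items follow independent Markov chains. At time $t$, item $p$ has distribution $x_t(p,\cdot)$, and it changes its option with probability $\frac12\sum_S|\Delta x(p,S)|$. Let $k_b=\operatorname{capacity}(b)/Z+1$. Call a run *overfull* at time $t$ if some bin $b$ holds more than
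$$Z\big(k_b+\sqrt{2k_b\Lambda'}+\Lambda'+1\big).$$
Apply Bernstein's inequality to all items but one, and take a union bound over the bins. Even conditionally on the whole path of any one item, a run is overfull at a given time with probability at most $\phi=de^{-\Lambda'}\le\epsilon/(4R)$.

Take an infinite sequence of independent runs. Let $X_t$ be the placement of the first run that is not overfull at time $t$, which exists with probability one. Then
$$\mathbb EX_t\le\sum_{j\ge1}\phi^{j-1}x_t\le(1+\epsilon)\,x_t.$$

For the movement, suppose that $j$ is the smaller of the indices used at times $t-1$ and $t$. Then runs $1,\dots,j-1$ are overfull at time $t$. This event has probability at most $\phi^{j-1}$ and is independent of run $j$. If both indices equal $j$, we pay the movement of run $j$, whose expectation is $\|\Delta x\|$. Otherwise we pay at most $2R$, and run $j$ is overfull at exactly one of the two times. In that case some item moved in run $j$, so a union bound over the items shows that this event has probability at most $\phi\|\Delta x\|$. Thus
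$$\mathbb E\|\Delta X\|\le\frac{1+2R\phi}{1-\phi}\,\|\Delta x\|\le2\|\Delta x\|.$$
Dividing $\epsilon$ by $3$ completes the proof. ∎

## D Proof of Corollary 4

Replace coordinate $p$ by $U$ items of weight $w_p$, each with the options *on* and *off*. The load of *on* is column $p$ of $A$, and the load of *off* is $0$. Let $z_1,\dots,z_U$ be the masses of these items on *on*, and set $x_p=\sum_iz_i$. The comparator and the starting point fill these items in order. So the comparator's movement in the new instance is exactly twice its original movement. The movement of $x$ is at most that of the items.

Each $f_{t,p}$ is a non-negative combination of the constant $1$ and the functions $(x_p-j)_+$ and $(j-x_p)_+$, for integers $0\le j\le U$. Replace these two functions by $\sum_{i>j}z_i$ and $\sum_{i\le j}(1-z_i)$. These are linear costs with non-negative coefficients on the options. They bound the original functions from above, with equality for the comparator. Now apply Theorem 2 to the $nU$ items. ∎

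## E Proof of Theorem 5

We embed the Hadamard construction for convex body chasing [12]. Give the bins $b_1$ and $b_2$ capacities $n$ and $n/2-2$. A request is indexed by $\chi\in\{-1,1\}^n$. If $\chi_p=1$, item $p$ may use $\{b_1\}$ or $\{b_2\}$. If $\chi_p=-1$, it may use $\{b_1,b_2\}$ or the empty set. These options cost $0$, and the others cost $\infty$.

Let $\frac12+y_p$ be the fraction of $p$ stored in $b_1$. A placement of finite service cost puts exactly $n/2-\langle\chi,y\rangle$ into $b_2$. So a comparator needs $\langle\chi,y\rangle\ge2$, and the algorithm needs $\langle\chi,y\rangle\ge1$.

A round consists of requests $\chi^1,\dots,\chi^{n/4}$, which are distinct rows of a Hadamard matrix up to sign. Choose the sign of $\chi^j$ so that the algorithm's expected position before the request has $\langle\chi^j,\mathbb Ey\rangle\le0$. The algorithm must then move $y$ by at least $1$ in expected $\ell_1$ distance. It pays at least $n/4$ per round.

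The comparator uses $y^*=\frac2n\sum_j\chi^j$ throughout the round. We have $\|y^*\|_\infty\le\frac12$ and $\langle\chi^j,y^*\rangle=2$ for all $j$, so this is feasible. Also $|y^*|=1$, so $\|y^*\|_1\le\sqrt n$. In every round after the first, the comparator therefore pays at most $2\sqrt n$ for changes in $b_1$. It pays at most $(n/4)\cdot n\cdot n^{-3/2}\le\sqrt n$ for changes in $b_2$. Repeating the rounds gives a ratio of at least $(n/4)/(3\sqrt n)=\sqrt n/12$, even if the algorithm is allowed an additive constant. ∎
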